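\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{statement}{Statement}[theorem]

\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}

\title{BINARY AND UNIVERSAL SELF-SELECTIVITY:\\ A SHORT PROOF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a two-paragraph proof of the equivalence between binary and universal self-selectivity due to Hermida-Rivera and Kerman (2025). The proof applies the binary axiom twice and needs neither independence of irrelevant alternatives nor any other intermediate result. Theorem~\ref{th1} states that, on any domain of strict preference profiles, a neutral voting rule is universally self-selective if and only if it is binary self-selective and feasible. Feasibility only says that the votes on voting rules can be held within the domain. It is automatic on the unrestricted domain and tacit in the original proof, and an example shows that the original statement is false without it. Theorem~\ref{th2} shows that, on the domain of strict profiles with a strong Condorcet winner, either axiom singles out the Condorcet rule among neutral and anonymous rules, with no appeal to unanimity.
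\end{abstract}

\noindent\textbf{JEL codes:} D71.

\section{Introduction}\label{sec.int}

\textsc{A society} reviewing its voting rule may weigh several replacements at once, or just one. New Zealand did both: its 1992 referendum listed four possible replacements, and its 1993 referendum set the most popular of them against the system in force. Each procedure suggests a test of stability. A rule is \emph{universally self-selective} \citep{koray} if it chooses itself from every finite set of neutral rules that contains it, and \emph{binary self-selective} \citep{hk} if it chooses itself against every single neutral rival. The main theorem of \citet[Theorem 1]{hk} says that the two tests agree.

In this note, I give a shorter proof of that theorem. The idea is that a vote on voting rules is itself a preference profile, so the binary axiom can be applied to it. Suppose that, in such a vote, a rule $\sigma$ elects a rule $\rho$ whose outcome differs from its own. Then $\sigma$ must beat $\rho$ at the original profile. At the profile over rules, it must also beat a rival that would have elected $\sigma$. These two contests have the same ballots with $\sigma$ on opposite sides, and a neutral rule cannot win both. So $\sigma$ can only elect rules with the same outcome as its own, and it remains to break a tie.

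One correction to the statement is unavoidable. \citet{hk} assert the equivalence on every domain. On a restricted domain, however, the voters' preferences over three or more rules may admit no tie-breaking that lies in the domain. The vote then cannot be held, and universal self-selectivity fails for that reason alone. Example~\ref{ex} shows that this happens to a binary self-selective rule, so the statement as printed is false. The original proof (Claim 2.2) works with an admissible tie-breaking without showing that one exists. Theorem~\ref{th1} covers every domain and every neutral rule, and shows that this is the only obstruction: a binary self-selective rule selects itself in every vote that can be held. The applications in the original paper are unaffected. Corollary~\ref{cor} recovers its dictatorship result on the unrestricted domain, and Theorem~\ref{th2} recovers its two characterizations on the Condorcet domain, without their unanimity assumption.

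The only earlier proof of the equivalence that I know of is that of \citet{hk}.\footnote{All references to that paper are to the arXiv text of June 2025.} It first derives independence of irrelevant alternatives, by applying the binary axiom at a profile and at an enlargement of it (Claim 2.1). It then combines independence with a third application of the axiom (Claim 2.2). The route through independence goes back to \citet{koray}, who shows on the unrestricted domain that a unanimous neutral rule is universally self-selective exactly when it is Paretian and independent. I keep two devices from \citet{hk}: reading a contest between two rules as one between their outcomes, and breaking the final tie by a transposition. The saving comes from comparing the two opposite contests directly, which removes the independence axiom, the claim that establishes it, and all restriction or enlargement of profiles.

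Other work on self-selectivity limits the rules that may compete \citep{korayunel,korayslinko} or allows them to be random \citep{hr}, while \citet{bj} study the stability of majority thresholds under uncertainty about future preferences. Theorem~\ref{th2} is close in spirit to \citet{dm}, who derive majority rule from axioms that include the Pareto principle, and to \citet{hos}, who characterize the Condorcet rule on the Condorcet domain using positive responsiveness and independence.

Section~\ref{sec.env} sets up the model, Section~\ref{sec.ax} lists the axioms, and Section~\ref{sec.res} states and proves the results.

\section{Environment}\label{sec.env}

The model is that of \citet{hk}. There is a set of \emph{voters} $N=\{1,\dots,n\}$ with $n\geqslant2$ and, for each $\tau\in\mathbb{N}$, a set of \emph{alternatives} $A_\tau=\{a_1,\dots,a_\tau\}$. Given a finite non-empty set $X$, let $\PP(X)$ be the set of \emph{profiles} $P=(P_i)_{i\in N}$ of strict linear orders on $X$. A bijection $\beta:X\to Y$ \emph{relabels} $P\in\PP(X)$ as the profile $\beta P\in\PP(Y)$ in which voter $i$ prefers $\beta(x)$ to $\beta(y)$ if and only if $xP_iy$.

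A \emph{domain} specifies a set of \emph{admissible} profiles $\A(A_\tau)\subseteq\PP(A_\tau)$ for each $\tau$. As the neutrality axiom presupposes, a relabeling of an admissible profile is admissible.\footnote{Nothing is gained by requiring neutrality only when both profiles happen to be admissible, since such a rule extends uniquely to a neutral rule on all relabelings of admissible profiles.} The domain is \emph{unrestricted} if $\A(A_\tau)=\PP(A_\tau)$ for all $\tau$. A \emph{voting rule} $\sigma$ assigns an alternative $\sigma(P)\in A_\tau$ to each $P\in\A(A_\tau)$, for each $\tau$.

\section{Axioms}\label{sec.ax}

The first four axioms are standard. Theorem~\ref{th1} uses only the fourth of them.

\begin{axiom}[Unanimity]
A rule $\sigma$ is \emph{unanimous} if $\sigma(P)=x$ at every admissible profile $P$ at which all voters rank $x$ first.
\end{axiom}

\begin{axiom}[Dictatorship]
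A rule is \emph{dictatorial} if there is a voter whose first choice it selects at every admissible profile.
\end{axiom}

\begin{axiom}[Anonymity]
A rule is \emph{anonymous} if permuting the voters' orders in an admissible profile does not change its choice.
\end{axiom}

\begin{axiom}[Neutrality]
A rule $\sigma$ is \emph{neutral} if $\sigma(\mu P)=\mu(\sigma(P))$ for every $\tau$, every $P\in\A(A_\tau)$ and every permutation $\mu$ of $A_\tau$.
\end{axiom}

Let $\Sigma_n$ and $\Sigma_a$ be the sets of neutral and of anonymous rules.

Neutral rules can choose from any finite non-empty set $X$, including a set of rules. Take a bijection $\beta:X\to A_{|X|}$, call $P\in\PP(X)$ admissible if $\beta P$ is, and set $\sigma(P)=\beta^{-1}(\sigma(\beta P))$. The choice of $\beta$ is immaterial, and
\begin{equation}\label{eq.n}
\sigma(\gamma P)=\gamma(\sigma(P))\qquad\text{for every admissible $P$ and every relabeling $\gamma$.}
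\end{equation}

For $k\in\mathbb{N}$, let the \emph{rank rule} $r_k$ select voter $1$'s $k$th choice, or her last choice if there are fewer than $k$ alternatives. Rank rules are neutral. At any admissible profile, each alternative is selected by some rank rule.

Voters judge rules by their outcomes, and are indifferent between rules with the same outcome. Given an admissible profile $P$ and a finite set $T\subseteq\Sigma_n$, a profile $Q\in\PP(T)$ is \emph{compatible} with $P$ if it only breaks these ties; that is, if for all $i\in N$ and all $\rho,\rho'\in T$ with $\rho(P)\neq\rho'(P)$,
\begin{equation}\label{eq.c}
\rho\,Q_i\,\rho'\iff\rho(P)\,P_i\,\rho'(P).
\end{equation}
Let $\A(T,P)$ be the set of admissible profiles on $T$ that are compatible with $P$. Let $\T(\sigma)$ be the collection of finite subsets of $\Sigma_n$ that contain $\sigma$.

\begin{axiom}[Binary self-selectivity]
A neutral rule $\sigma$ is \emph{binary self-selective} if, for every admissible $P$ and every $\rho\in\Sigma_n\setminus\{\sigma\}$, some $Q\in\A(\{\sigma,\rho\},P)$ satisfies $\sigma(Q)=\sigma$.
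\end{axiom}

\begin{axiom}[Universal self-selectivity]
A neutral rule $\sigma$ is \emph{universally self-selective} if, for every admissible $P$ and every $T\in\T(\sigma)$, some $Q\in\A(T,P)$ satisfies $\sigma(Q)=\sigma$.
\end{axiom}

By \eqref{eq.n} and \eqref{eq.c}, relabeling $P$ leaves $\A(T,P)$ unchanged. Hence it makes no difference whether $P$ ranges over admissible profiles on the sets $A_\tau$ or on all finite sets.

The last axiom isolates the part of universal self-selectivity that says nothing about who wins.

\begin{axiom}[Feasibility]
A neutral rule $\sigma$ is \emph{feasible} if $\A(T,P)\neq\emptyset$ for every admissible $P$ and every $T\in\T(\sigma)$.
\end{axiom}

Let $\Sigma_b$, $\Sigma_s$ and $\Sigma_f$ be the sets of binary self-selective, universally self-selective and feasible rules.

\section{Results}\label{sec.res}

\begin{theorem}\label{th1}
On any domain, a neutral voting rule is universally self-selective if and only if it is binary self-selective and feasible. Formally,
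\[
\Sigma_s=\Sigma_b\cap\Sigma_f.
\]
Moreover, whether or not it is feasible, a rule $\sigma\in\Sigma_b$ selects itself at some profile in $\A(T,P)$ whenever $P$ is admissible, $T\in\T(\sigma)$ and $\A(T,P)\neq\emptyset$.
\end{theorem}

\begin{proof}
The inclusion $\Sigma_s\subseteq\Sigma_b\cap\Sigma_f$ holds by definition, and the reverse inclusion follows from the last assertion. So let $\sigma\in\Sigma_b$ and $T\in\T(\sigma)$, take any $Q\in\A(T,P)$, and write $\rho=\sigma(Q)$.

Suppose that $\rho(P)\neq\sigma(P)$, so that $\rho\neq\sigma$. Pick a rank rule $\eta$ with $\eta(Q)=\sigma$; it differs from $\sigma$ because $\sigma(Q)=\rho$. Apply binary self-selectivity at $P$ against $\rho$, and at $Q$ against $\eta$. This gives $P'\in\A(\{\sigma,\rho\},P)$ and $Q'\in\A(\{\sigma,\eta\},Q)$ with $\sigma(P')=\sigma(Q')=\sigma$. For every voter $i$, three uses of \eqref{eq.c} give
\[
\sigma\,P'_i\,\rho
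\iff \sigma(P)\,P_i\,\rho(P)
\iff \sigma\,Q_i\,\rho
\iff \eta\,Q'_i\,\sigma,
\]
the last because $\sigma=\eta(Q)$ and $\rho=\sigma(Q)$. Thus the relabeling $\sigma\mapsto\eta$, $\rho\mapsto\sigma$ turns $P'$ into $Q'$. By \eqref{eq.n}, $\sigma(Q')=\eta\neq\sigma$, a contradiction.

Hence $\rho(P)=\sigma(P)$. Let $\mu:T\to T$ exchange $\rho$ and $\sigma$ and fix all other rules. Since $\mu$ preserves outcomes at $P$, we have $\mu Q\in\A(T,P)$. By \eqref{eq.n}, $\sigma(\mu Q)=\mu(\rho)=\sigma$.
\end{proof}

\begin{corollary}\label{cor}
On the unrestricted domain, a neutral voting rule is binary self-selective if and only if it is universally self-selective. A unanimous and neutral rule has these properties if and only if it is dictatorial.
\end{corollary}

\begin{proof}
Every tie-breaking is admissible, so every neutral rule is feasible and Theorem~\ref{th1} gives $\Sigma_b=\Sigma_s$. The second assertion then follows, as in \citet{hk}, from \citet[Theorem 2]{koray}: on the unrestricted domain, a unanimous and neutral rule is universally self-selective if and only if it is dictatorial.
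\end{proof}

I now turn to the other domain studied by \citet{hk}. Let $n_P(x,y)$ be the number of voters who prefer $x$ to $y$ at $P$. An alternative $x$ is a \emph{strong Condorcet winner} at $P$ if $n_P(x,y)>n/2$ for all $y\neq x$. There is at most one.

\begin{definition}[Condorcet domain and rule]
The \emph{Condorcet domain} consists, for each $\tau$, of the set $\C(A_\tau)$ of profiles in $\PP(A_\tau)$ with a strong Condorcet winner. The \emph{Condorcet rule} $c$ selects that winner.
\end{definition}

Feasibility cannot be deleted from Theorem~\ref{th1}, even on this domain.

\begin{example}\label{ex}
Take the Condorcet domain with $n=3$. Every profile on two alternatives is admissible. Voter $1$'s dictatorship $r_1$ is therefore binary self-selective: she never prefers a rival's outcome, and any tie can be broken in favor of $r_1$. Now consider the profile $P$ on the left of Table~\ref{tab}, which is admissible because two voters rank $w$ first. The rules in $T=\{r_1,r_3,r_4\}$ select $x$, $y$ and $z$, respectively. So the only compatible profile on $T$ is the profile $Q$ on the right, which is a majority cycle. Hence $\A(T,P)=\emptyset$, and $r_1$ is not universally self-selective.
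\end{example}

\begin{table}[ht]
\centering
\caption{An admissible profile whose induced profile is not admissible}\label{tab}
\medskip
\begin{tabular}[t]{ccc}\hline
$P_1$ & $P_2$ & $P_3$\\\hline
$x$ & $w$ & $w$\\
$w$ & $y$ & $z$\\
$y$ & $z$ & $x$\\
$z$ & $x$ & $y$\\\hline
\end{tabular}
\hspace{4em}
\begin{tabular}[t]{ccc}\hline
$Q_1$ & $Q_2$ & $Q_3$\\\hline
$r_1$ & $r_3$ & $r_4$\\
$r_3$ & $r_4$ & $r_1$\\
$r_4$ & $r_1$ & $r_3$\\\hline
\end{tabular}
\end{table}

For anonymous rules on the Condorcet domain, feasibility need not be assumed. The next result contains Theorem 2 and Corollary 2 of \citet{hk}, which also assume unanimity. The three-alternative profile at the end of its proof is the one in their Claim 3.3. The step that replaces unanimity is the familiar symmetry argument on a cyclic profile \citep[see][]{moulin}.

\begin{theorem}\label{th2}
On the Condorcet domain, a neutral and anonymous voting rule is binary self-selective if and only if it is universally self-selective, and if and only if it is the Condorcet rule. Formally,
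\[
\Sigma_a\cap\Sigma_b=\Sigma_a\cap\Sigma_s=\{c\}.
\]
\end{theorem}

\begin{proof}
Since $\Sigma_s\subseteq\Sigma_b$, two statements suffice.

\begin{statement}
$c\in\Sigma_a\cap\Sigma_s$.
\end{statement}

The rule $c$ is neutral and anonymous by definition. Given an admissible $P$ and $T\in\T(c)$, break ties so that every voter puts $c$ above the other rules with outcome $c(P)$. In the resulting compatible profile $Q$, the rule $c$ beats those rules unanimously and every other rule by a strict majority. So $Q$ is admissible and $c(Q)=c$.

\begin{statement}
$\Sigma_a\cap\Sigma_b\subseteq\{c\}$.
\end{statement}

Let $\sigma\in\Sigma_a\cap\Sigma_b$. Call $k$ \emph{winning} if, at some admissible profile on two alternatives, $\sigma$ selects an alternative that exactly $k$ voters rank first. By anonymity and neutrality, $k$ and $n-k$ are never both winning. Applying binary self-selectivity at an admissible profile $P$, against a rank rule that selects $y$, shows that
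\begin{equation}\label{eq.w}
n_P(\sigma(P),y)\text{ is winning for every alternative }y\neq\sigma(P).
\end{equation}

Consider first the profile in which each voter $i$ has the ranking
\[
w,\ x_i,\ x_{i+1},\ \dots,\ x_n,\ x_1,\ \dots,\ x_{i-1}.
\]
It is admissible, and relabeling each $x_j$ as $x_{j+1}$ (modulo $n$) merely permutes the voters' orders. By anonymity and neutrality, $\sigma$ selects a fixed point of this relabeling, and the only one is $w$. By \eqref{eq.w}, $n$ is winning, so $0$ is not.

Now suppose that $\sigma(P)\neq c(P)$ at some admissible $P$. Then $k=n_P(\sigma(P),c(P))$ is less than $n/2$. By \eqref{eq.w} it is winning, so $n-k$ is not. Let $Q$ be a profile on $\{x,y,z\}$ in which $k$ voters have the ranking $x,y,z$; another $k$ have $y,z,x$; and the remaining $n-2k$ have $y,x,z$. It is admissible because a strict majority ranks $y$ first. But
\[
n_Q(x,z)=n-k,\qquad n_Q(y,x)=n-k,\qquad n_Q(z,y)=0.
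\]
None of these numbers is winning, so \eqref{eq.w} rules out each of $x$, $y$ and $z$ as the value of $\sigma(Q)$. This contradiction gives $\sigma=c$.
\end{proof}

\end{document}
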